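\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{props}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\df}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Minimax-Optimal Nonasymptotic Guarantees for Hyperparameter Estimation
in Weakly-Dependent Dynamical Systems on General Networks}
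\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hyperparameters of a large network dynamical system are often estimated by
matching simulated population averages to recorded ones. For $n$ linearly
ordered nodes whose two-node $\beta$-mixing coefficients decay like
$k^{-\lambda}$, Yu, Hou, Wang, Zhang, Feng and Lu bounded the probability of
missing a fixed accuracy by $O(n^{-\lambda/(1+2\lambda)})$. For a quadratically
growing objective, their error radius is always of larger order than
$n^{-1/4}$. We determine the optimal guarantee. Under the same hypotheses, the
failure probability of the same estimator is $O(n^{-\lambda})$, and its radius
is of order $n^{-1/2}$ for $\lambda>1$, $\sqrt{(\log n)/n}$ for $\lambda=1$, and
$n^{-\lambda/(1+\lambda)}$ for $\lambda<1$. A lower bound for arbitrary
estimators matches our bound up to constants, jointly in the population size
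and the accuracy. The upper bound needs only a bounded-Lipschitz dependence
condition averaged over the nodes of an arbitrary metric network. It therefore
covers lattices, networks with hubs, and interacting differential equations for
which the earlier mixing hypothesis fails. The main tool is a Fuk--Nagaev
inequality for suprema of network averages, proved by Stein's method.
\end{abstract}

\section{Introduction}\label{sec:intro}

Models of epidemics and of neuronal populations attach a parameter to each of
$n$ interacting nodes, while the data often consist of a few averages over the
whole population. The individual parameters cannot be recovered from such data.
A hierarchical model treats them as random,
\[
\theta_i\sim q(\cdot\mid\bh),\qquad i=1,\dots,n,
\]
and asks only for the hyperparameter $\bh$. When the observation window is
fixed, any gain in accuracy has to come from the size of the network.

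Yu \emph{et al.} \cite{YHW} studied the least-squares estimator in this regime.
Their main theorem \cite[Theorem 2]{YHW} places the nodes on a line and assumes
that any two nodes are $\beta$-mixing, at rate $k^{-\lambda}$, with the nodes at
distance at least $k$ from both. It bounds the probability of an error larger
than $\eps$ by a multiple of $n^{-\lambda/(1+2\lambda)}$. However fast the
mixing, this exponent stays below $1/2$, and the exponent of the resulting
radius under quadratic growth stays below $1/4$. The authors point out the
latter loss in \cite[Appendix G]{YHW}. No lower bound is given there.

The theory of dependent sequences suggests what the correct answer should be.
Rio \cite{Rio} proved a Fuk--Nagaev inequality for strongly mixing sequences.
Dedecker and Merlev\`ede \cite{DM} obtained polynomial deviation bounds from
two-point coefficients, and Dedecker, Merlev\`ede and Rio \cite{DMR} obtained a
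Gaussian term from four-point coefficients. Closest in form to our bound is the
result of Dedecker, Gou\"ezel and Merlev\`ede \cite{DGM} for polynomially mixing
Markov chains. It gives a Gaussian term plus a sharp polynomial term above the
critical mixing exponent, and polynomial terms at and below it. These results
concern real-valued sums and rely on the order of time. Deb and Mukherjee
\cite{DeM} bound expected suprema in both the short-range and the long-range
regime, for stationary sequences whose entire past mixes with the entire future.
For random fields and networks, the available results include moment
inequalities \cite{BCZ}, normal approximation \cite{LA,KMS}, concentration under
functional dependence \cite{JWWX}, and the consistency and asymptotic normality
of M-estimators \cite{Sasaki}. The estimation problem calls for a sharp tail
bound that is uniform in the hyperparameter, uses only two-node coefficients,
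and needs neither stationarity nor an ordering. We have not found such a bound
in the literature.

We prove one, and use it to find the minimax failure probability of the problem
posed in \cite{YHW}. Table \ref{tab:compare} compares the conclusions under the
hypotheses of that paper. We also weaken those hypotheses in three ways. The
network may be any finite metric space. The decay of dependence is required only
on average over the nodes. Finally, total variation is replaced by a
bounded-Lipschitz distance. The last change matters for dynamical systems: we
exhibit a nearest-neighbor differential equation with independent inputs whose
$\beta$-mixing coefficients all equal one, and we show that our condition passes
from the initial data to the solution.

\begin{table}[h]
\centering
\caption{Orders of the guarantees under the hypotheses of \cite{YHW}. Every
entry in the last column is minimax optimal.}
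\label{tab:compare}
\begin{tabular}{llll}
\toprule
Quantity & Regime & Yu \emph{et al.} \cite{YHW} & This paper\\
\midrule
Failure probability at fixed accuracy & $\lambda>0$
 & $n^{-\lambda/(1+2\lambda)}$ & $n^{-\lambda}$\\
Radius at fixed confidence, quadratic growth & $\lambda>1$
 & $n^{-\lambda/(2+4\lambda)}$ & $n^{-1/2}$\\
 & $\lambda=1$ & $n^{-1/6}$ & $\sqrt{(\log n)/n}$\\
 & $\lambda<1$ & $n^{-\lambda/(2+4\lambda)}$ & $n^{-\lambda/(1+\lambda)}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of the proof are classical. Expansions over nested
neighborhoods come from Stein's method for dependent fields
\cite{Bolthausen,ChenShao}, and Chatterjee \cite{Chatterjee} used Stein's method
to prove concentration. The soft maximum and the stability of its weights are
used as in \cite{CCK}. The passage from observation errors to parameter errors
is the usual argument for simulated minimum-distance estimators
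\cite{PakesPollard}. The new step is Lemma \ref{le:step}, which compares the
tail of a soft maximum at two nearby levels using only two-node information.
Iterating it with decreasing steps produces the Gaussian and the polynomial term
together, with no logarithmic loss.

Section \ref{sec:problem} states the problem. Section \ref{sec:prelim} gives the
assumptions, Section \ref{sec:deviation} the deviation inequality, Section
\ref{sec:estimation} the estimation bounds, and Section \ref{sec:lower} the lower
bound. Section \ref{sec:examples} checks the dependence condition for three
classes of systems, and Section \ref{sec:conclusion} concludes. Auxiliary proofs
are in the appendices.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{YHW}. The states of $n\ge2$ nodes solve
\begin{equation}\label{eq:ode}
\frac{\df\bs_i(t)}{\df t}=g_i(\bs_1(t),\dots,\bs_n(t);\theta_1,\dots,\theta_n),
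\qquad i=1,\dots,n.
\end{equation}
The laws of the initial states and of the parameters depend on a hyperparameter
$\bh$ in a compact set $\HH\subset\R^h$ of positive diameter. A simulator uses
the same underlying randomness for every $\bh$, so node $i$ produces a random
response curve $\bh\mapsto\bs_i(t;\bh)$ at each time. We write $|\cdot|$ for
Euclidean norms and for cardinalities, $d$ for the Euclidean metric on $\HH$,
and $\bar d=d/\diam(\HH)$. An equivalent metric changes only the constants.

\begin{problem}[Hyperparameter estimation from mean-type observations]
\label{prob:main}
Let $\phi_t$ be observation maps with values in $\R^{r_t}$, $t=1,\dots,T$. The
simulated and the recorded observations are
\[
\by_t(\bh)=\frac1n\sum_{i=1}^n\phi_t(\bs_i(t;\bh)),\qquad
\by_t^\star=\frac1n\sum_{i=1}^n\{\phi_t(\bs_i^\star(t))+\omega_{t,i}\}.
\]
Here $\bs^\star$ is an independent run of the simulator at the true value
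$\bh^\star\in\HH$. The noises $\omega_{t,i}\sim\mathcal N(0,\sigma_t^2I_{r_t})$
are independent across $i$ and independent of both runs. Let $\bY(\bh)$ and
$\bY^\star$ collect the $T$ observations, put
$|\bY|_T^2=T^{-1}\sum_t|\by_t|^2$, and define
\[
L_n(\bh)=|\bY(\bh)-\bY^\star|_T^2,\qquad L^\star(\bh)=\E L_n(\bh).
\]
The task is to bound $d(\hat\bh_n,\bh^\star)$ for any measurable
$\hat\bh_n\in\HH$ with $L_n(\hat\bh_n)\le L_n(\bh^\star)$, and in particular for
a minimizer of $L_n$.
\end{problem}

For random elements $X$ and $Y$, let
$\beta(X,Y)=\sup_C|\PP_{(X,Y)}(C)-(\PP_X\otimes\PP_Y)(C)|$. Let
$\beta_{t,n}(m,k)$ be the largest such coefficient between the pairs
$(\bs_i(t;\cdot),\bs_i^\star(t))$ on a set of at most $m$ nodes and those on a
set at distance at least $k$ from it. In \cite{YHW} the distance is $|i-j|$, and
Assumption 6 of that paper reads
\begin{equation}\label{eq:oldmix}
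\beta_{t,n}(m,k)\le C_\beta m^\xi k^{-\lambda},\qquad
m\in\{1,2\},\quad k\ge1,\quad t\in[0,T].
\end{equation}
Identifiability is expressed there by the positivity of the margin
\begin{equation}\label{eq:eta}
\eta(\eps)=\frac12\inf_{n\ge n_0}\ \inf_{d(\bh,\bh^\star)\ge\eps}
\{L^\star(\bh)-L^\star(\bh^\star)\}.
\end{equation}
Under regularity conditions on \eqref{eq:ode}, \cite[Theorem 2]{YHW} states that
\begin{equation}\label{eq:old}
\PP\bigl(d(\hat\bh_n,\bh^\star)\ge\eps\bigr)
\le\frac{C}{\eta(\eps)}\,n^{-\lambda/(1+2\lambda)},\qquad n\ge n_0.
\end{equation}
This is the result that we improve.

\section{Main Results}\label{sec:main}

\subsection{Preliminary}\label{sec:prelim}

The letters $c$ and $C$ denote positive constants that may change from line to
line. They never depend on $n$, on the accuracy, or on the confidence level.

\begin{assum}[Regular responses]\label{as:regular}
There is $M>0$ such that, almost surely, for all $n,i,t$ and $\bh,\bg\in\HH$,
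\[
|\phi_t(\bs_i(t;\bh))|\le M,\qquad
|\phi_t(\bs_i(t;\bh))-\phi_t(\bs_i(t;\bg))|\le M\bar d(\bh,\bg).
\]
\end{assum}

The regularity conditions of \cite[Theorem 2]{YHW} imply Assumption
\ref{as:regular}. Indeed, the states are then bounded and Lipschitz in $\bh$
uniformly in $n$ \cite[Proposition 3]{YHW}, and $\phi_t$ is bounded and
Lipschitz on the reachable states.

Fix an exponent $a>0$, which will measure the decay of dependence, and a number
$\nu\in(0,1)$ with $\nu\ge1-a$. Let $\CC_t$ be the closure of the Lipschitz maps
$\HH\to\R^{r_t}$ under the H\"older norm
\[
\|z\|=\max\Bigl\{\sup_{\bh}|z(\bh)|,\
\sup_{\bh\ne\bg}\frac{|z(\bh)-z(\bg)|}{\bar d(\bh,\bg)^\nu}\Bigr\}.
\]
This is a separable Banach space. Its unit ball $\BB_t$ contains the centered
responses
\[
Z_{t,i}(\bh)=\frac{\phi_t(\bs_i(t;\bh))-\E\phi_t(\bs_i(t;\bh))}{2M}.
\]

Let $\dist$ be any metric on the nodes, and let $N_i(k)=\{j:\dist(i,j)<k\}$. For
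$1\le m<n$, let $R_i(m)$ be the $m$th smallest of the $n-1$ distances from $i$
to the other nodes. Thus $|N_i(R_i(m))|\le m$.

\begin{defn}[Two-node decoupling coefficient]\label{def:gamma}
Let $(Z'_{t,i})$ be an independent copy of the array $(Z_{t,i})$. For real
$k>0$, set
\[
\gamma(k)=\sup\Bigl|\E G\Bigl(Z_{t,i},Z_{t,j},\sum_{l\in B}Z_{t,l}\Bigr)
-\E G\Bigl(Z'_{t,i},Z'_{t,j},\sum_{l\in B}Z_{t,l}\Bigr)\Bigr|.
\]
The supremum is over $t\in\{1,\dots,T\}$, nodes $i,j$ (possibly equal), sets $B$
disjoint from $N_i(k)\cup N_j(k)$, and functions
$G:\BB_t\times\BB_t\times\CC_t\to[-1,1]$ that are $1$-Lipschitz in each argument.
\end{defn}

The function $\gamma$ is nonincreasing, and
$\gamma(k)\le2\max_t\beta_{t,n}(2,k)$. Measuring dependence by Lipschitz test
functions goes back to Doukhan and Louhichi \cite{DL}. Conditions that average
neighborhood sizes over a network appear in \cite{KMS}.

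\begin{assum}[Averaged decay of dependence]\label{as:dependence}
There is $K<\infty$ such that, for all $n$ and all integers $1\le m<n$,
\[
\frac1n\sum_{i=1}^n\gamma\bigl(R_i(m)/6\bigr)\le Km^{-a}.
\]
\end{assum}

\begin{remark}\label{rem:line}
For $\dist(i,j)=|i-j|$ we have $R_i(m)\ge m/2$. Condition \eqref{eq:oldmix}
gives $\gamma(k)\le2^{1+\xi}C_\beta k^{-\lambda}$ for every $k>0$. Hence it
implies Assumption \ref{as:dependence} with $a=\lambda$ and
$K=2^{1+\xi}12^\lambda C_\beta$. All our upper bounds therefore hold under the
hypotheses of \cite[Theorem 2]{YHW}, with $a=\lambda$.
\end{remark}

The results are expressed through the function
\begin{equation}\label{eq:Psi}
\Psi_n(u)=\exp\Bigl(-\frac{nu^2}{\kappa_n}\Bigr)+\frac1{n^au^{1+a}},\qquad
\kappa_n=\begin{cases}\log(en),&a=1,\\1,&a\ne1.\end{cases}
\end{equation}
We also put $\Lambda(y)=\sum_{1\le m\le y}m^{-a}$. For $1\le y\le n$ we have
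$\Lambda(y)\le C\kappa_n$ if $a\ge1$, and $\Lambda(y)\le Cy^{1-a}$ if $a<1$.

Until the end of Section \ref{sec:deviation} we fix $t$ and drop it from the
notation. Let $S=\sum_iZ_i$ and
\[
c_{ij}=\sup_{\ell,\ell'}|\E\,\ell(Z_i)\ell'(Z_j)|,
\]
where $\ell,\ell'$ range over the linear functionals on $\CC$ of norm at most
one. The first lemma assigns to each node its own radius and controls the
overlap of the resulting neighborhoods.

\begin{lemma}[Neighborhood counting]\label{le:count}
Under Assumptions \ref{as:regular} and \ref{as:dependence},
$\sum_{i,j}c_{ij}\le(1+K)n\Lambda(n)$. Moreover, for $1\le y<n$, the radii
$k_i=R_i(\lfloor y\rfloor)/6$ satisfy $|N_i(6k_i)|\le y$ and
\[
\sum_i\gamma(k_i)\le2^aKny^{-a},\qquad
\sum_i\sum_{j\in N_i(k_i)}c_{ij}\le(1+K)n\Lambda(y),\qquad
\sum_i\sum_{j,l\in N_i(2k_i)}c_{jl}\le(1+K)ny\Lambda(y).
\]
\end{lemma}

Next, let $b>0$ and let $\mu$ be a probability measure on a countable set of
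linear functionals of norm at most one. For $w,u\in\CC$, define the soft
maximum, its weights, and a seminorm by
\begin{equation}\label{eq:soft}
F(w)=b\log\int e^{\ell(w)/b}\mu(\df\ell),\qquad
\pi_w(\df\ell)=e^{\{\ell(w)-F(w)\}/b}\mu(\df\ell),\qquad
\|u\|_w^2=\int\ell(u)^2\,\pi_w(\df\ell).
\end{equation}

\begin{lemma}[Soft maximum]\label{le:soft}
The function $F$ is smooth and $1$-Lipschitz, $F(0)=0$, and
$F'(w)[w]\ge F(w)$. Its derivatives satisfy
\[
|F'(w)[u]|\le\|u\|_w\le\|u\|,\qquad
|F''(w)[u,v]|\le\frac{\|u\|_w\|v\|_w}{b},\qquad
|F'''(w)[z,u,v]|\le\frac{2\|z\|\,\|u\|_w\|v\|_w}{b^2}.
\]
If $\|w-w'\|\le b$, then $\|u\|_{w'}\le e\|u\|_w$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:tools}.

\subsection{Uniform Deviation of Observations on a General Network}
\label{sec:deviation}

Assumption \ref{as:dependence} does not allow us to replace a large block of
nodes by an independent copy. It does allow us to decouple a quadratic form in
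the block, one pair of nodes at a time. The proof of the next lemma is arranged
so that only linear and quadratic forms occur. This is the reason for measuring
the remainder in the seminorm $\|\cdot\|_w$.

\begin{lemma}[One-step tail comparison]\label{le:step}
Under Assumptions \ref{as:regular} and \ref{as:dependence} there is $C_0$,
depending only on $a$ and $K$, such that for all $x>0$ and $1\le y\le b$ with
$y<n$,
\begin{equation}\label{eq:step}
x\,\PP\{F(S)\ge x+y\}\le
C_0n\Bigl[\frac{\Lambda(y)}y\,\PP\{F(S)\ge x-3y\}+y^{-a}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. Write $\chi_w,\chi'_w,\chi''_w$ for the values of
$\chi,\chi',\chi''$ at $(F(w)-x)/y$, and set
\[
f(z,w)=\chi_wF'(w)[z],\qquad P_-=\PP\{F(S)\ge x-3y\}.
\]
The function $f$ is linear in $z$, and $F'(S)[S]\ge F(S)$. Therefore
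\begin{equation}\label{eq:stein}
x\,\PP\{F(S)\ge x+y\}\le\E f(S,S)=\sum_i\E f(Z_i,S).
\end{equation}

\emph{Step 1: test functions.} The first two derivatives of $f$ in $w$ are
\begin{align}
f'(z,w)[u]&=y^{-1}\chi'_wF'[z]F'[u]+\chi_wF''[z,u],\label{eq:fprime}\\
f''(z,w)[u,v]&=y^{-2}\chi''_wF'[z]F'[u]F'[v]+\chi_wF'''[z,u,v]\notag\\
&\quad+y^{-1}\chi'_w\{F'[z]F''[u,v]+F'[u]F''[z,v]+F'[v]F''[z,u]\},\notag
\end{align}
where the derivatives of $F$ are taken at $w$. Since $y\le b$, Lemma
\ref{le:soft} gives
\begin{equation}\label{eq:fbounds}
|f'(z,w)[u]|\le\frac Cy\|z\|\,\|u\|,\qquad
|f''(z,w)[u,v]|\le\frac C{y^2}\|z\|\,\|u\|_w\|v\|_w\one\{F(w)\ge x\}.
\end{equation}
Let $\widetilde\chi_w=\chi((F(w)-x+2y)/y)$. On $\BB\times\BB\times\CC$ consider
\[
G_1(z,z',w)=f(z,w),\qquad G_2(z,z',w)=yf'(z,w)[z'],\qquad
G_3(z,z',w)=\widetilde\chi_w\int\ell(z)\ell(z')\,\pi_w(\df\ell).
\]
Each of them is bounded, and Lipschitz in each argument, with a universal
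constant. For $G_1$ and $G_2$ this follows from \eqref{eq:fbounds} and $y\ge1$.
For $G_3$, the derivative of the integral in the direction $u$ is the covariance
of $\ell(z)\ell(z')$ and $\ell(u)/b$ under $\pi_w$, whose modulus is at most
$\|u\|/b\le\|u\|$. Thus Definition \ref{def:gamma} applies to all three
functions after division by a universal constant.

The derivative $F'(w)[u]$ is the mean of $\ell(u)$ under $\pi_w$, and
$bF''(w)[u,v]$ is the covariance of $\ell(u)$ and $\ell(v)$. By
\eqref{eq:fprime}, $G_2(z,z',w)$ is therefore the integral of $\ell(z)\ell'(z')$
against a signed measure of total variation at most $C\one\{F(w)\ge x\}$. Hence,
for deterministic $w$,
\begin{equation}\label{eq:frozen}
|\E G_2(Z_i,Z_j,w)|\le Cc_{ij}\one\{F(w)\ge x\},\qquad
|\E G_3(Z_j,Z_l,w)|\le c_{jl}\one\{F(w)\ge x-2y\}.
\end{equation}

\emph{Step 2: expansion around one node.} Fix $i$, take $k_i$ from Lemma
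\ref{le:count}, and put
\[
U_q=\sum_{j\in N_i(qk_i)}Z_j,\qquad W_q=S-U_q,\qquad q=1,2,3.
\]
Then $|F(S)-F(W_q)|\le\|U_q\|\le y$. With $D_s=U_2-(1-s)U_1$ we have
$W_1+sU_1=W_2+D_s$. Two applications of the fundamental theorem of calculus give
\begin{equation}\label{eq:expand}
f(Z_i,S)=f(Z_i,W_1)+f'(Z_i,W_2)[U_1]+\mathcal R_i,\qquad
\mathcal R_i=\int_0^1\!\!\int_0^1f''(Z_i,W_2+s'D_s)[U_1,D_s]\,\df s'\,\df s.
\end{equation}

The sum $W_1$ involves only nodes outside $N_i(k_i)$, and
$\E f(Z_i',W_1)=0$ because $Z_i'$ is centered. Decoupling with $G_1$ gives
\begin{equation}\label{eq:term1}
|\E f(Z_i,W_1)|\le C\gamma(k_i).
\end{equation}

The second term in \eqref{eq:expand} equals
$y^{-1}\sum_{j\in N_i(k_i)}G_2(Z_i,Z_j,W_2)$. It has at most $y$ summands, and
every node in $W_2$ is at distance at least $k_i$ from both $i$ and $j$. We
decouple each summand and apply \eqref{eq:frozen} conditionally on $W_2$. Since
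$\PP\{F(W_2)\ge x\}\le P_-$, this yields
\begin{equation}\label{eq:term2}
|\E f'(Z_i,W_2)[U_1]|\le\frac{CP_-}y\sum_{j\in N_i(k_i)}c_{ij}+C\gamma(k_i).
\end{equation}

\emph{Step 3: the remainder.} The difference
\[
W_2+s'D_s-W_3=(U_3-U_2)+s'(U_2-U_1)+ss'U_1
\]
is a combination of at most $y$ of the $Z_j$ with coefficients in $[0,1]$. Its
norm is therefore at most $y\le b$. By Lemma \ref{le:soft}, the seminorm at
$W_2+s'D_s$ is at most $e$ times the seminorm at $W_3$. Also,
$F(W_2+s'D_s)\ge x$ forces $\widetilde\chi_{W_3}=1$. Now \eqref{eq:fbounds}
gives the pointwise bound
\[
|\mathcal R_i|\le\frac C{y^2}\,\widetilde\chi_{W_3}
\bigl(\|U_1\|_{W_3}^2+\|U_2\|_{W_3}^2\bigr)
=\frac C{y^2}\sum_{q=1}^2\ \sum_{j,l\in N_i(qk_i)}G_3(Z_j,Z_l,W_3).
\]
There are at most $2y^2$ summands, and every node in $W_3$ is at distance at
least $k_i$ from both $j$ and $l$. We decouple, apply \eqref{eq:frozen}, and use
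$\PP\{F(W_3)\ge x-2y\}\le P_-$ to obtain
\begin{equation}\label{eq:term3}
\E|\mathcal R_i|\le\frac{CP_-}{y^2}\sum_{j,l\in N_i(2k_i)}c_{jl}+C\gamma(k_i).
\end{equation}
Sum \eqref{eq:term1}--\eqref{eq:term3} over $i$, apply Lemma \ref{le:count}, and
insert the result in \eqref{eq:stein}. This proves \eqref{eq:step}.
\end{proof}

\begin{thm}[Uniform Fuk--Nagaev inequality on a network]\label{thm:deviation}
Suppose that Assumptions \ref{as:regular} and \ref{as:dependence} hold, and let
$p=h+\max_tr_t$. There are constants $c,C$, depending only on $a,K,\nu$, such
that for every $t$ and $u>0$,
\begin{equation}\label{eq:deviation}
\PP\Bigl\{\sup_{\bh\in\HH}\Bigl|\frac1n\sum_{i=1}^nZ_{t,i}(\bh)\Bigr|\ge u\Bigr\}
\le2\exp\Bigl(p-\frac{cnu^2}{\kappa_n}\Bigr)+\frac{Cp^a}{n^au^{1+a}}.
\end{equation}
\end{thm}

The dimension does not affect the powers of $n$ and $u$, and no relation between
$a$ and $h$ is required. We achieve this by placing all the increments of a
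chaining argument in one soft maximum, which avoids a union bound over
polynomial tails.

\begin{proof}
\emph{Step 1: reduction to a soft maximum.} For $q\ge0$, choose a $2^{-q}$-net
$\HH_q$ of $(\HH,\bar d)$ with $|\HH_0|=1$ and $|\HH_q|\le(3\cdot2^q)^h$. Give
each $\bg\in\HH_q$, $q\ge1$, a parent $\bg^-\in\HH_{q-1}$ with
$\bar d(\bg,\bg^-)\le2^{1-q}$. Let $\mathcal V$ be a $1/2$-net of the unit sphere
of $\R^{r_t}$ with $|\mathcal V|\le5^{r_t}$, so that
$|\zeta|\le2\max_{v\in\mathcal V}\langle v,\zeta\rangle$ for all
$\zeta\in\R^{r_t}$. The functionals of level $q$ are indexed by
$(v,\bg)\in\mathcal V\times\HH_q$ and defined by
\[
\ell(z)=\langle v,z(\bg)\rangle\quad(q=0),\qquad
\ell(z)=2^{\nu(q-1)}\langle v,z(\bg)-z(\bg^-)\rangle\quad(q\ge1).
\]
They have norm at most one. Let $\mu$ spread the mass $2^{-q-1}$ evenly over
level $q$. Every functional of that level then satisfies
\[
\log\frac1{\mu\{\ell\}}\le(q+1)\log2+h\log(3\cdot2^q)+r_t\log5\le2(q+1)p.
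\]
For $x>0$, take $b=x/p$ in \eqref{eq:soft}. On the event $F(S)<2x$, each
functional of level $q$ obeys
\[
\ell(S)\le F(S)+b\log(1/\mu\{\ell\})\le(2q+4)x.
\]
Summing along the chain of parents and using continuity, we find on this event
that
\[
\sup_{\bh}|S(\bh)|\le C_\nu x,\qquad C_\nu=8+\sum_{q\ge1}(4q+8)2^{-\nu(q-1)}.
\]
Choose $x=nu/(2C_\nu)$. It remains to bound $\PP\{F(S)\ge2x\}$. This probability
vanishes if $2x>n$, because $F(S)\le\|S\|\le n$. The last term of
\eqref{eq:deviation} is a multiple of $n/(xb^a)$, which is at least one if
$2x\le n$ and $b<1$. We may therefore assume $1\le b\le x\le n/2$.

\emph{Step 2: the case $a<1$.} Lemma \ref{le:step} with $y=b$ gives
\[
\PP\{F(S)\ge2x\}\le\frac{C_0n}x\Bigl[\frac{\Lambda(b)}b+b^{-a}\Bigr]
\le\frac{Cn}{xb^a}.
\]

\emph{Step 3: the case $a\ge1$.} Choose a constant $C_1\ge\max(1,C_0)$ with
$C_0\Lambda(n)\le C_1\kappa_n$ for all $n$, and put
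$y_*=2C_1n\kappa_n/x\ge1$. If $y_*>b/2$, then $x^2<4C_1n\kappa_np$. In that case
the exponential term in \eqref{eq:deviation} exceeds one when $c$ is small
enough. Otherwise set
\[
J=\Bigl\lfloor\frac x{8y_*}\Bigr\rfloor,\qquad
y_j=y_*+\frac b{16j^2},\qquad x_0=2x,\qquad x_j=x_{j-1}-4y_j\quad(1\le j\le J).
\]
Then $1\le y_j\le b$. Since $4\sum_{j\le J}y_j\le x/2+b/2\le x$, every $x_j$ is
at least $x$. Apply Lemma \ref{le:step} at the level $x_{j-1}-y_j\ge x$ with step
$y_j$. Because $C_1n\kappa_n/(xy_j)\le1/2$, we get
\[
\PP\{F(S)\ge x_{j-1}\}\le\frac12\PP\{F(S)\ge x_j\}
+\frac{C_1n}x\Bigl(\frac{16j^2}b\Bigr)^a.
\]
Iteration gives
\[
\PP\{F(S)\ge2x\}\le2^{-J}+\frac{16^aC_1n}{xb^a}\sum_{j\ge1}2^{1-j}j^{2a}.
\]
The series converges, and $J\ge x^2/(16C_1n\kappa_n)-1$. This proves
\eqref{eq:deviation}.
\end{proof}

\subsection{Estimation via Observations of a Weakly-Dependent Network}
\label{sec:estimation}

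Let $\overline\bY(\bh)=\E\bY(\bh)$, and define the separation of the mean
observations by
\[
\delta_n(\eps)=\inf_{d(\bh,\bh^\star)\ge\eps}
|\overline\bY(\bh)-\overline\bY(\bh^\star)|_T.
\]
We consider only those $\eps>0$ for which this infimum is over a nonempty set.
For the others the failure probability is zero.

\begin{thm}[Sharp probabilistic hyperparameter bound]\label{thm:main}
Consider Problem \ref{prob:main} under Assumptions \ref{as:regular} and
\ref{as:dependence}. There are constants $c,C$, depending only on
$a,K,\nu,M,T,h$ and $(r_t,\sigma_t)_{t\le T}$, with the following properties.
\begin{enumerate}
\item If $\delta_n(\eps)>0$, then
\begin{equation}\label{eq:maindelta}
\PP\bigl(d(\hat\bh_n,\bh^\star)\ge\eps\bigr)\le C\,\Psi_n\bigl(c\,\delta_n(\eps)\bigr).
\end{equation}
\item Let $n\ge n_0$ and $\eta(\eps)>0$. If $a<1$, assume also that
$\eta(\eps)\ge Cn^{-a}$. Then
\begin{equation}\label{eq:maineta}
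\PP\bigl(d(\hat\bh_n,\bh^\star)\ge\eps\bigr)\le
C\exp\Bigl(-\frac{c\,n\,\eta(\eps)}{\kappa_n}\Bigr)
+\frac{C}{n^a\,\eta(\eps)^{(1+a)/2}}.
\end{equation}
\end{enumerate}
\end{thm}

By Remark \ref{rem:line}, inequality \eqref{eq:maineta} replaces the order
$n^{-\lambda/(1+2\lambda)}$ in \eqref{eq:old} by $n^{-\lambda}$. The restriction
for $a<1$ excludes only values of $\eta(\eps)$ at which the right side of
\eqref{eq:old} tends to infinity.

\begin{proof}
Define
\[
\Xi_n=\sup_{\bh\in\HH}
\bigl|\bY(\bh)-\bY^\star-\{\overline\bY(\bh)-\overline\bY(\bh^\star)\}\bigr|_T.
\]
The inequality $L_n(\hat\bh_n)\le L_n(\bh^\star)$ gives
\begin{equation}\label{eq:basic}
|\overline\bY(\hat\bh_n)-\overline\bY(\bh^\star)|_T
\le L_n(\hat\bh_n)^{1/2}+\Xi_n\le L_n(\bh^\star)^{1/2}+\Xi_n\le2\Xi_n.
\end{equation}
The $t$th component of the vector in the definition of $\Xi_n$ is
\[
\frac{2M}n\sum_iZ_{t,i}(\bh)-\frac{2M}n\sum_iZ^\star_{t,i}(\bh^\star)
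-\frac1n\sum_i\omega_{t,i},
\]
where $Z^\star$ has the law of $Z$. Theorem \ref{thm:deviation} controls the first
two terms. The third is Gaussian with covariance $\sigma_t^2I_{r_t}/n$. A union
bound over these $3T$ terms gives
\begin{equation}\label{eq:Xi}
\PP(\Xi_n\ge u)\le C\Psi_n(cu),\qquad u>0.
\end{equation}
By \eqref{eq:basic}, the event $d(\hat\bh_n,\bh^\star)\ge\eps$ implies
$\Xi_n\ge\delta_n(\eps)/2$. This proves \eqref{eq:maindelta}.

For the second claim, let $V_n(\bh)=\E|\bY(\bh)-\overline\bY(\bh)|_T^2$. As
observed in \cite[Appendix D]{YHW}, the independence of the two runs gives
\begin{equation}\label{eq:excess}
L^\star(\bh)-L^\star(\bh^\star)
=|\overline\bY(\bh)-\overline\bY(\bh^\star)|_T^2+V_n(\bh)-V_n(\bh^\star).
\end{equation}
For $\bh\ne\bh^\star$, each coordinate of
$\{z(\bh)-z(\bh^\star)\}/\bar d(\bh,\bh^\star)^\nu$ and of
$\{z(\bh)+z(\bh^\star)\}/2$ is a functional of $z$ of norm at most one. The
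identity $|u|^2-|v|^2=\langle u-v,u+v\rangle$ and the first bound of Lemma
\ref{le:count} therefore give
\begin{equation}\label{eq:variance}
|V_n(\bh)-V_n(\bh^\star)|\le C_V\frac{\Lambda(n)}n\,\bar d(\bh,\bh^\star)^\nu,
\qquad C_V=8M^2(1+K)\max_tr_t.
\end{equation}
Consequently $\delta_n(\eps)^2\ge2\eta(\eps)-C_V\Lambda(n)/n$. If
$\eta(\eps)\ge C_V\Lambda(n)/n$, then $\delta_n(\eps)^2\ge\eta(\eps)$, and
\eqref{eq:maineta} follows from \eqref{eq:maindelta}. For $a<1$ the stated
restriction puts us in this case. For $a\ge1$ and
$\eta(\eps)<C_V\Lambda(n)/n$, the quantity $n\eta(\eps)/\kappa_n$ is bounded by a
constant, so \eqref{eq:maineta} holds after enlarging $C$.
\end{proof}

To obtain a radius, we use the growth conditions of \cite[Corollary 2]{YHW}.
They require constants $c_0,r_0,\Gamma>0$ and $\alpha\ge1$ such that, for all
$n\ge n_0$,
\begin{equation}\label{eq:growth}
L^\star(\bh)-L^\star(\bh^\star)\ge
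\begin{cases}
c_0\,d(\bh,\bh^\star)^\alpha,&d(\bh,\bh^\star)<r_0,\\
\Gamma,&d(\bh,\bh^\star)\ge r_0.
\end{cases}
\end{equation}
The radius obtained there at confidence $1-\rho$ has order
$\{\rho^{-1}n^{-\lambda/(1+2\lambda)}\}^{1/\alpha}$.

\begin{coro}[Nonasymptotic hyperparameter radius]\label{coro:radius}
Suppose that Assumptions \ref{as:regular} and \ref{as:dependence} and condition
\eqref{eq:growth} hold. For $n\ge n_0$ and $0<\rho<1$, let
\[
u_n(\rho)=\sqrt{\frac{\kappa_n\log(2/\rho)}n}+\Bigl(\frac1{\rho\,n^a}\Bigr)^{1/(1+a)}.
\]
If $a\ge1$ or $\alpha\le2$, then with probability at least $1-\rho$,
\begin{equation}\label{eq:radius}
d(\hat\bh_n,\bh^\star)\le C\,u_n(\rho)^{2/\alpha}.
\end{equation}
If $a<1$ and $\alpha>2$, the same holds with $Cn^{-a/(\alpha-\nu)}$ added to the
right side.
\end{coro}

\begin{proof}
Since $\HH$ is bounded, \eqref{eq:growth} implies
$L^\star(\bh)-L^\star(\bh^\star)\ge c\,d(\bh,\bh^\star)^\alpha$ on all of $\HH$.
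Write $\hat d=d(\hat\bh_n,\bh^\star)$. By \eqref{eq:Xi}, we have
$\Xi_n\le Cu_n(\rho)$ with probability at least $1-\rho$. On this event,
\eqref{eq:basic}, \eqref{eq:excess} and \eqref{eq:variance} give
\[
\hat d^{\,\alpha}\le Cu_n(\rho)^2+C\frac{\Lambda(n)}n\,\hat d^{\,\nu}.
\]
If $a\ge1$, the last term is at most $C\kappa_n/n\le Cu_n(\rho)^2$. If $a<1$, we
obtain $\hat d\le Cu_n(\rho)^{2/\alpha}+Cn^{-a/(\alpha-\nu)}$. If in addition
$\alpha\le2$, then $(1-a)\alpha\le2\nu$, and hence
$n^{-a/(\alpha-\nu)}\le n^{-2a/\{(1+a)\alpha\}}\le u_n(\rho)^{2/\alpha}$.
\end{proof}

\subsection{A Matching Lower Bound for Every Estimator}\label{sec:lower}

We say that a network has \emph{growth dimension} $D$ if distinct nodes are at
distance at least one and every closed ball of radius $k\ge1$ has at most
$A_0k^D$ nodes, with $A_0$ independent of $n$. A \emph{dyadic interval of level}
$j\ge0$ is a set $\{(q-1)2^j+1,\dots,q2^j\}$ contained in $\{1,\dots,n\}$. We
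call the network \emph{$D$-regular} if it has growth dimension $D$ and, for some
numbering of the nodes, every dyadic interval $I$ has diameter at most
$A_0|I|^{1/D}$. The line $\dist(i,j)=|i-j|$ is $1$-regular for every $n$. A cube
in $\mathbb Z^D$ whose side is a power of two is $D$-regular, as one sees by
interleaving the binary digits of the coordinates.

\begin{thm}[Minimax lower bound]\label{thm:lower}
Fix $\lambda>0$ and a noise level $\sigma_1\ge0$, and put $a=\lambda/D$. On every
$D$-regular network there is an instance of Problem \ref{prob:main} with
$\HH=[-1,1]$ and $T=1$ that satisfies Assumption \ref{as:regular}, satisfies
\eqref{eq:oldmix} for all $m\ge1$, and has
$L^\star(\bh)-L^\star(\bh^\star)=(\bh-\bh^\star)^2$. For this instance, every
estimator $\tilde\bh$ computed from $\bY^\star$ and independent randomness obeys
\begin{equation}\label{eq:lower}
\sup_{\bh^\star\in\HH}\PP\bigl(|\tilde\bh-\bh^\star|\ge\eps\bigr)
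\ge c\min\{1,\Psi_n(C\eps)\},\qquad 0<\eps\le\tfrac1{24}.
\end{equation}
Moreover, there are $c',\rho_0>0$ such that the left side exceeds $\rho$
whenever $\rho\le\rho_0$ and $\eps=c'\min\{1,u_n(\rho)\}$. All constants depend
only on $\lambda,D,A_0,\sigma_1$.
\end{thm}

The instance satisfies Assumption \ref{as:dependence} with this value of $a$
(Section \ref{sec:spatial}), and it has $\delta_n(\eps)=\eps$ and
$\eta(\eps)=\eps^2/2$. Thus \eqref{eq:maindelta} is optimal up to its two
constants, and so is \eqref{eq:radius} for $\alpha=2$. The estimator
$\tilde\bh$ may know the model and may run any number of simulations. On the
line, the instance meets every hypothesis of \cite[Theorem 2]{YHW}. Its
polynomial tail is caused by one long run of equal values, as in the Markov
chain examples of \cite{DGM}.

\begin{proof}
\emph{Step 1: construction.} Declare every singleton active. Independently,
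declare each dyadic interval of level $j\ge1$ active with probability
\[
p_j=\tfrac14(1-2^{-a})2^{-ja},\qquad\text{so that }\sum_{j\ge1}p_j\le\tfrac14.
\]
Give every dyadic interval an independent fair sign. The maximal active
intervals partition the nodes. Let $X_i$ be the sign of the maximal active
interval that contains $i$, and put $\Sigma=\sum_iX_i$. Appendix \ref{app:tail}
proves that
\begin{equation}\label{eq:tail}
\PP(\Sigma\ge x)\ge c\min\{1,\Psi_n(Cx/n)\},\qquad 0<x\le n/2.
\end{equation}
Let $v_i,v_i'$ be further independent variables with the triangular density on
$[-1,1]$, and take
\[
\dot\bs_i=\theta_i,\qquad\theta_i=\bh+\frac{X_i+v_i}{12},\qquad
\bs_i(0)=\frac{v_i'}{12},\qquad\phi_1(s)=s.
\]
The initial state and the parameter vector are independent and have compactly
supported joint densities. Their marginal densities are the same at all nodes
and are Lipschitz in $\bh$. Assumption \ref{as:regular} holds with $M=2$. Since
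$\overline\bY(\bh)=\bh$ and $V_n$ is constant, \eqref{eq:excess} gives the stated
form of $L^\star$.

\emph{Step 2: mixing.} Let $A,B$ be node sets at distance at least $k\ge1$.
Define $\widetilde X_A$ like $X_A=(X_i)_{i\in A}$, but ignore all intervals that
meet $B$. Then $\widetilde X_A$ is independent of $X_B$. It differs from $X_A$
only if an active interval meets both sets. Such an interval has level $j\ge1$
with $2^j\ge(k/A_0)^D$. Therefore
\[
\beta(X_A,X_B)\le2\PP(\widetilde X_A\ne X_A)
\le2|A|\sum_{j\ge1:\,2^j\ge(k/A_0)^D}p_j\le\tfrac12A_0^\lambda|A|k^{-\lambda}.
\]
Adjoining the independent nodewise variables $v_i,v_i'$ leaves this coefficient
unchanged, and adjoining the recorded run at most doubles it. This proves
\eqref{eq:oldmix} with $\xi=1$ for all $m$.

\emph{Step 3: arbitrary estimators.} We have $\bY^\star=\bh^\star+\zeta$, where
\[
\zeta=\frac1{12n}\sum_i(X_i+v_i+v_i')+\frac1n\sum_i\omega_{1,i}
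\]
has a symmetric density $\psi$. The first term lies in $[-1/4,1/4]$, and the
second lies in $[0,1/4]$ with probability at least $c$. By independence and the
symmetry of $\sum_i(v_i+v_i')$,
\[
\PP(\eps\le\zeta\le1/2)\ge c\,\PP(\Sigma\ge12n\eps).
\]
Give $\bh^\star$ the uniform prior on $[-1,1]$. After conditioning on its
auxiliary randomness, we may take $\tilde\bh$ to be deterministic. Its Bayes
failure probability is at least
\[
\frac12\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}
\one\{|\tilde\bh(y)-y+z|\ge\eps\}\,\psi(z)\,\df z\,\df y.
\]
For fixed $y$, the indicator vanishes on an open interval of length $2\eps$. That
interval cannot meet both $[\eps,1/2]$ and $[-1/2,-\eps]$. The inner integral is
thus at least $\PP(\eps\le\zeta\le1/2)$, and
\begin{equation}\label{eq:bayes}
\sup_{\bh^\star}\PP\bigl(|\tilde\bh-\bh^\star|\ge\eps\bigr)\ge c\,\PP(\Sigma\ge12n\eps).
\end{equation}
Together with \eqref{eq:tail}, this proves \eqref{eq:lower}.

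Finally, $\eps=c'\min\{1,u_n(\rho)\}$ is at most $2c'$ times one of the two terms
of $u_n(\rho)$. Hence
\[
\Psi_n(C\eps)\ge\min\bigl\{(\rho/2)^{4C^2c'^2},\ (2Cc')^{-1-a}\rho\bigr\}.
\]
For small $c'$ and $\rho_0$, the right side of \eqref{eq:lower} exceeds $\rho$.
\end{proof}

\begin{remark}[One-node mixing is not enough]
Take the line with $n=g^2$ nodes and $\lambda>1$. With probability
$g^{-\lambda}$, give each of the $g$ consecutive blocks of length $g$ one
independent fair sign. Otherwise let all the signs $X_i$ be independent. The
coefficient between one sign and the signs at distance at least $k$ is zero for
$k\ge g$, and at most $2g^{-\lambda}$ for $k<g$. So \eqref{eq:oldmix} holds for
$m=1$. Inequality \eqref{eq:PZ} in Appendix \ref{app:tail} gives
$\PP(\Sigma\ge n^{3/4}/2)\ge\frac3{32}n^{-\lambda/2}$. By \eqref{eq:bayes}, the
minimax failure probability at $\eps=n^{-1/4}/24$ is at least $cn^{-\lambda/2}$.
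On the other hand, $\Psi_n(c\eps)=O(n^{-(3\lambda-1)/4})=o(n^{-\lambda/2})$.
Theorem \ref{thm:main} therefore fails if the two nodes in Definition
\ref{def:gamma} are replaced by one. Theorem \ref{thm:lower} shows that assuming
\eqref{eq:oldmix} for all $m$ brings no further gain.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Spatial Networks}\label{sec:spatial}

In growth dimension $D$ we have $R_i(m)\ge(m/A_0)^{1/D}$. If
$\gamma(k)\le Ck^{-\lambda}$, and in particular if \eqref{eq:oldmix} holds for the
network distance, then Assumption \ref{as:dependence} holds with $a=\lambda/D$.
The failure probability at fixed accuracy is $O(n^{-\lambda/D})$. On
$D$-regular networks, Corollary \ref{coro:radius} and Theorem \ref{thm:lower} show
that a radius of order $n^{-1/2}$ can be guaranteed under quadratic growth
exactly when $\lambda>D$.

\subsection{Networks with Hubs}

Suppose that the responses on two disjoint node sets are independent whenever no
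edge of a given graph joins the sets. Let $\dist$ be the graph distance truncated
at $7$. Then $\gamma\le2$, and $\gamma(k)=0$ for $k>1$. Assumption
\ref{as:dependence} holds as soon as the fraction of nodes having more than $m$
nodes within six steps is $O(m^{-a})$. No bound on the maximal degree is needed.
For instance, the network may consist of independent communities with
heavy-tailed sizes, as large as order $n^{1/(1+a)}$, with arbitrary dependence
inside each community.

\subsection{Interacting Differential Equations}

In \cite[Appendix F]{YHW}, condition \eqref{eq:oldmix} is derived from the initial
data when influence travels a bounded distance in finite time. Differential
equations generally lack this property, and \eqref{eq:oldmix} can fail for them.
Take $T=1$, $\HH=[0,1]$, $\phi_1(s)=s$, and independent triangular variables
$v_i,v_i'$ as above. Consider the chain
\begin{equation}\label{eq:chain}
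\dot\bs_1=0,\qquad\dot\bs_i=\theta_i\bs_{i-1}\quad(i\ge2),\qquad
\theta_i=\bh+v_i,\qquad\bs_i(0)=1+v_i'.
\end{equation}
Its solution is
\[
\bs_i(t;\bh)=\sum_{k=0}^{i-1}\frac{t^k}{k!}\,
\theta_i\theta_{i-1}\cdots\theta_{i-k+1}\,\bs_{i-k}(0).
\]
This is a polynomial in $\bh$ with leading coefficient
$t^{i-1}\bs_1(0)/(i-1)!$. For $t>0$, the response curve of every node therefore
determines the continuous variable $\bs_1(0)$. It follows that
$\beta_{t,n}(1,k)=1$ for all $1\le k<n$, so \cite[Theorem 2]{YHW} does not apply.
Our condition, in contrast, is preserved by local dynamics.

\begin{props}[Verification from the initial data]\label{prop:flow}
Let $\dist$ be the distance in a connected graph of degree at most $\Delta$, and
let Assumption \ref{as:regular} hold. Suppose that the following hold with
constants independent of $n$.
\begin{enumerate}
\item Each $g_i$ depends only on the $(\bs_j,\theta_j)$ with $\dist(i,j)\le1$,
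and is $L$-Lipschitz in these states for the norm $\max_j|\bs_j|$. The states are
bounded on $[0,T]$, and the maps $\phi_t$ are Lipschitz.
\item The inputs $\iota_j=(\bs_j(0;\bh),\theta_j(\bh))_{\bh\in\HH}$ are continuous
curves. For some $\xi\ge0$ and a nonincreasing function $\vartheta$ on
$(0,\infty)$, they satisfy
$\beta(\iota_A,\iota_B)\le|A|^\xi\vartheta(\dist(A,B))$ for all disjoint nonempty
$A,B$.
\end{enumerate}
Then for every $q>0$ there is $C_q$ such that
$\gamma(k)\le C_q\{\vartheta(k/3)+e^{-qk}\}$ for all $k>0$. Consequently,
Assumption \ref{as:dependence} holds whenever
$n^{-1}\sum_i\vartheta(R_i(m)/18)\le Cm^{-a}$ for $1\le m<n$.
\end{props}

The proof is in Appendix \ref{app:flow}. In growth dimension $D$, inputs with
$\vartheta(k)=Ck^{-\lambda}$ give $a=\lambda/D$, whatever the value of $\xi$. For
independent inputs, every $a$ is admissible. This covers \eqref{eq:chain}, where
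Assumption \ref{as:regular} holds with $M=2e^2$. There
$\E\bs_i(1;\bh)=\sum_{k<i}\bh^k/k!$, so $\delta_n(\eps)\ge\eps/2$, and Theorem
\ref{thm:main} gives an error of order $n^{-1/2}$.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to constants, the minimax failure probability of
hyperparameter estimation from mean-type observations under polynomially decaying
dependence. It is the sum of a Gaussian term and a polynomial term, and ordinary
least squares attains it without knowledge of the dependence exponent. The upper
bound holds on any metric network under an averaged two-node condition, which
local dynamics inherit from their initial data.

Three questions remain open. We have not shown that the factor $p^a$ in Theorem
\ref{thm:deviation} is optimal. On networks of exponential growth, the constant
$6$ in Assumption \ref{as:dependence} affects the exponent $a$, and our lower
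bound does not address these networks. Finally, like \cite{YHW}, we require
responses that are Lipschitz in the hyperparameter, which excludes models with
threshold events.

\appendices

\section{Counting and Smoothing Tools}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{le:count}]
Clearly $c_{jj}\le1$. For $l\ne j$, apply Definition \ref{def:gamma} with
$B=\{l\}$ and $G(z,z',w)=\ell(z)\max\{-1,\min(1,\ell'(w))\}$. This gives
$c_{jl}\le\gamma(\dist(j,l))$. Let $P_1,\dots,P_n$ be node sets of size at most
$y$, where $1\le y\le n$. The $m$th closest element of $P_j\setminus\{j\}$ to $j$
is at distance at least $R_j(m)$. Since $\gamma$ is nonincreasing,
\begin{equation}\label{eq:rows}
\sum_j\sum_{l\in P_j}c_{jl}
\le n+\sum_{1\le m\le\min(y,n-1)}\ \sum_j\gamma\bigl(R_j(m)/6\bigr)
\le(1+K)n\Lambda(y).
\end{equation}
Taking $y=n$ proves the first claim.

Now let $y<n$. The bound $|N_i(6k_i)|\le y$ follows from the definition of $R_i$.
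The bound on $\sum_i\gamma(k_i)$ follows from Assumption \ref{as:dependence} and
$\lfloor y\rfloor\ge y/2$. The next bound is \eqref{eq:rows} with $P_j=N_j(k_j)$.

For the last bound, set
\[
\mathcal I_j=\{i:j\in N_i(2k_i)\},\qquad P_j=\bigcup_{i\in\mathcal I_j}N_i(2k_i).
\]
Then $j\in\mathcal I_j\subseteq P_j$. Choose $i_*\in\mathcal I_j$ with the largest
radius. If $i\in\mathcal I_j$ and $l\in N_i(2k_i)$, then
\[
\dist(i_*,l)\le\dist(i_*,j)+\dist(j,i)+\dist(i,l)<6k_{i_*}.
\]
Hence $|\mathcal I_j|\le|P_j|\le y$, and \eqref{eq:rows} gives
\[
\sum_i\sum_{j,l\in N_i(2k_i)}c_{jl}
\le\sum_j|\mathcal I_j|\sum_{l\in P_j}c_{jl}\le(1+K)ny\Lambda(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:soft}]
Since $|\ell(w)|\le\|w\|$, we may differentiate under the integral. With
$\bar\ell(u)=\ell(u)-\int\ell'(u)\,\pi_w(\df\ell')$, this gives
\[
F'(w)[u]=\int\ell(u)\,\df\pi_w,\qquad
F''(w)[u,v]=\frac1b\int\bar\ell(u)\bar\ell(v)\,\df\pi_w,\qquad
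F'''(w)[z,u,v]=\frac1{b^2}\int\bar\ell(z)\bar\ell(u)\bar\ell(v)\,\df\pi_w.
\]
The three bounds follow from the Cauchy--Schwarz inequality,
$\int\bar\ell(u)^2\df\pi_w\le\|u\|_w^2$, and $|\bar\ell(z)|\le2\|z\|$. In
particular, $F$ is $1$-Lipschitz. It is convex because $F''(w)[u,u]\ge0$, so
$0=F(0)\ge F(w)-F'(w)[w]$. Finally,
$\df\pi_{w'}/\df\pi_w\le e^{2\|w-w'\|/b}$, which proves the last claim.
\end{proof}

\section{Tail of the Dyadic Field}\label{app:tail}

\begin{proof}[Proof of \eqref{eq:tail}]
Conditionally on the set of active intervals, $\Sigma$ is a sum of independent
fair signs weighted by the lengths of the maximal active intervals. We bound its
tail from below by each term of $\Psi_n$ in turn.

\emph{Polynomial term.} If some active interval has length at least $x$, then so
does a maximal one. In that case $\Sigma\ge x$ with conditional probability at
least $1/4$, because its sign is positive with probability $1/2$ and the rest of
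the sum is symmetric. For $x\le1$ such an interval always exists. For
$1<x\le n/2$, choose $j\ge1$ with $x\le2^j<2x$. There are at least $n/(4x)$
intervals of level $j$, and one of them is active with probability at least
$1-\exp\{-np_j/(4x)\}$. Therefore
\begin{equation}\label{eq:poly}
\PP(\Sigma\ge x)\ge c\min\{1,nx^{-1-a}\}\ge cn^{-a}.
\end{equation}

\emph{Gaussian term.} We show that
$\PP(\Sigma\ge x)\ge c\exp\{-Cx^2/(n\kappa_n)\}$. If $x\ge n^{5/8}$, or if $n$ is
bounded by a constant, this follows from the bound $cn^{-a}$ in \eqref{eq:poly}.
So assume that $x<n^{5/8}$ and that $n$ is large.

Call a dyadic interval \emph{short} if it is a singleton (when $a\ne1$) or has
length at most $n^{1/4}$ (when $a=1$). Let $\overline Q$ be the sum of $|I|^2$
over the active short intervals. Let $Q$ be the same sum over those that are
maximal among all active intervals. We have $\E\overline Q\ge n$. When $a=1$,
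each short level $j$ contributes $\lfloor n2^{-j}\rfloor p_j4^j\ge cn$. Hence
$\E\overline Q\ge cn\kappa_n$ in all cases. By independence,
$\operatorname{Var}\overline Q\le n^{1/2}\E\overline Q\le(\E\overline Q)^2$. An
active interval is maximal with conditional probability at least $3/4$, so
$\E Q\ge\frac34\E\overline Q$. Since $Q\le\overline Q$, the Paley--Zygmund
inequality gives
\[
\PP(Q\ge Q_0)\ge\frac9{128},\qquad Q_0=\tfrac12\E Q\ge cn\kappa_n.
\]

Condition on a set of active intervals with $Q\ge Q_0$. We use the standard
grouping argument for Rademacher sums; see \cite{MS}. Let
$m=\lceil8x^2/Q_0\rceil$. Then $m\le Cn^{1/4}$, so $Q_0/(2m)\ge n^{1/2}$ for large
$n$. Every summand of $Q$ is at most $n^{1/2}$. We can therefore greedily form
$m$ disjoint groups of maximal intervals, each with $\sum|I|^2$ between
$Q_0/(2m)$ and $Q_0/m$. A weighted sum $Y$ of independent fair signs satisfies
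$\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality and symmetry give
\begin{equation}\label{eq:PZ}
\PP\bigl\{Y\ge\tfrac12(\E Y^2)^{1/2}\bigr\}\ge\frac3{32}.
\end{equation}
With conditional probability at least $\frac12(3/32)^m$, every group contributes
at least $\frac12\sqrt{Q_0/(2m)}$ and the remaining intervals contribute a
nonnegative amount. Then $\Sigma\ge\sqrt{mQ_0/8}\ge x$. Since
$m\le1+Cx^2/(n\kappa_n)$, the claimed bound follows. Averaging it with
\eqref{eq:poly} proves \eqref{eq:tail}.
\end{proof}

\section{Verification of the Dependence Assumption from the Initial Data}
\label{app:flow}

The first step below is a standard locality estimate. Versions for interacting
diffusions appear in \cite{ORS,LRW}.

\begin{proof}[Proof of Proposition \ref{prop:flow}]
\emph{Step 1: locality.} Consider two realizations of the inputs that agree on
$\{j:\dist(i,j)\le r\}$, where $r\ge0$ is an integer. Fix $\bh$, and let $e_m(t)$
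be the largest difference between their states over the nodes within distance $m$
of $i$. For $m<r$, the first condition gives
$e_m(t)\le L\int_0^te_{m+1}(s)\,\df s$. Since $e_r\le C$, we obtain
$e_0(t)\le C(LT)^r/r!$, uniformly in $\bh$.

Fix an observation time, and let $Z_i^{[r]}$ be the conditional expectation of
$Z_i$ given the inputs within distance $r$ of $i$. Apply the preceding estimate to
a conditionally independent copy of the inputs. It gives
$\sup_\bh|Z_i(\bh)-Z_i^{[r]}(\bh)|\le C(LT)^r/r!$. Both curves are bounded by one
and $1$-Lipschitz for $\bar d$. The inequality
$\min(s,s')\le s^{1-\nu}s'^{\,\nu}$ then yields
\[
\|Z_i-Z_i^{[r]}\|\le\tau_r,\qquad\tau_r=C\{(LT)^r/r!\}^{1-\nu}.
\]
The sequence $\tau_r$ decays faster than any exponential.

\emph{Step 2: truncation.} Take $i,j,B,G$ as in Definition \ref{def:gamma}, and
put $A=\{i,j\}$ and $r_*=\lfloor k/3\rfloor$. Let
\[
W=\sum_{l\in B}Z_l^{[\lfloor\dist(l,A)/3\rfloor]}.
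\]
This variable depends only on inputs at distance at least $2k/3$ from $A$. At most
$2\Delta^m$ nodes lie at distance $m$ from $A$, so
\[
\Bigl\|W-\sum_{l\in B}Z_l\Bigr\|
\le2\sum_{m\ge k}\Delta^m\tau_{\lfloor m/3\rfloor}\le C_qe^{-qk}.
\]
Write $H_r(w)=G(Z_i^{[r]},Z_j^{[r]},w)$, and let $H_r'$ be the same function of an
independent copy of the inputs. Up to an error $C_qe^{-qk}$, the difference in
Definition \ref{def:gamma} equals $\E H_{r_*}(W)-\E H'_{r_*}(W)$.

\emph{Step 3: telescoping.} We have
$H_{r_*}=H_0+\sum_{r=1}^{r_*}(H_r-H_{r-1})$, where $|H_0|\le1$ and
$|H_r-H_{r-1}|\le2(\tau_r+\tau_{r-1})$ uniformly in $w$. The term of index $r$
depends on at most $2(\Delta+1)^r$ inputs. These are at distance at least $k/3$
from the inputs that determine $W$. The second condition therefore gives
\[
|\E H_{r_*}(W)-\E H'_{r_*}(W)|\le
C\vartheta(k/3)\Bigl\{1+\sum_{r\ge1}(\tau_r+\tau_{r-1})(\Delta+1)^{r\xi}\Bigr\}
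\le C\vartheta(k/3).
\]
This proves the bound on $\gamma$. Finally, $m\le(\Delta+1)^{R_i(m)}$. The choice
$q=6a\log(\Delta+1)$ gives $e^{-qR_i(m)/6}\le m^{-a}$, and the last claim follows.
\end{proof}

\end{document}
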